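# The Accuracy Attainable from a Truncated Spectrum in the Inverse Wulff Problem for Rounded Crystals with Facets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inverse Wulff problem asks for the anisotropy function minimizing the anisoperimetric ratio of a given interface. Ševčovič and Trnovská solved it over convex trigonometric polynomials of degree $N$ and observed the error $1/N$ on a curve with facets. We determine how far this can be improved using the same Fourier data. If nonconvex polynomials are admitted, the error is $o(1/N)$ for every closed Lipschitz interface in $\mathbb R^n$, and no better rate holds for all plane curves. Suppose that the distribution of normals consists of finitely many atoms (the facets) and a density bounded away from zero, with finite limits at the atoms (one-sided limits in the plane). Then the error is asymptotic to $C_\Gamma N^{-(n+1)/2}$, with $C_\Gamma$ given in closed form. Here the density must belong to $L^{4/3}$ if $n=2$ and be bounded if $n\ge3$, and for $n\ge4$ we add a smoothness condition. Under the same assumptions we construct interfaces with identical data, which show that no method using these data can guarantee a better order.

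## 1. Introduction

Wulff's theorem identifies the shape of least interface energy for a given anisotropy function $\sigma$. In the plane it says that
$$\Pi_\sigma(\Gamma)=\frac{L_\sigma(\Gamma)^2}{4|W_\sigma|\mathcal A(\Gamma)}\ge1 ,$$
where $L_\sigma(\Gamma)$ is the energy of a Jordan curve $\Gamma$, $\mathcal A(\Gamma)$ is the enclosed area and $W_\sigma$ is the Wulff shape. When a crystal is observed, $\Gamma$ is known and $\sigma$ is not. Ševčovič and Trnovská [13, 14] proposed to recover $\sigma$ by minimizing $\Pi_\sigma(\Gamma)$. They minimize over trigonometric polynomials with $\sigma+\sigma''\ge0$, so the curve enters only through the first coefficients of its Fourier length spectrum. They proved that the optimal values converge. For a capsule, made of two segments and two half-circles, they measured the order $1/N$.

The exact minimizer comes from the Minkowski problem; see Zhang [16] and Lutwak, Yang and Zhang [11]. In convex geometry the spectrum is known as the sequence of harmonic intrinsic volumes. Kousholt and Kiderlen [9] and Kousholt [8] showed that finitely many of them determine a polytope, and they bounded the Hausdorff distance between bodies with equal data. Böröczky, Machado and Ramos [3] have since strengthened the stability theory of the Minkowski problem. An [1, 2] has studied polytopes having the data of a ball. For the anisoperimetric ratio, Jackson's theorem gives the error bound $O(1/N)$. We know of no earlier sharp rate for what the truncated spectrum says about this ratio on an interface having both facets and rounded parts.

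The aim of this paper is to find that rate. We keep the data and the degree of $\sigma$, but drop the convexity constraint and use the true volume of $W_\sigma$. The optimization problem remains convex. A convex anisotropy function which is at least as good is recovered afterwards as the support function of $W_\sigma$.

For faceted interfaces in $\mathbb R^n$ satisfying assumptions (A) and (B) of Section 4, we prove that the resulting relative error satisfies
$$E_N(\Gamma)\sim C_\Gamma\,N^{-(n+1)/2}.$$
The constant depends on the moments of inertia of the facets and on the curvature next to them. For the capsule of [13] the error is asymptotic to $3.60\,N^{-3/2}$, with the constant rounded, whereas convex polynomials cannot beat the order $1/N$.

The main step is a lower bound. We bend each facet by an angle of order $N^{-(n+1)/2}$ and compensate on the rounded part, so that the data do not change at all. This also shows that no method, whatever anisotropy functions it returns, can guarantee a smaller order of error.

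Section 2 collects the classical tools. Section 3 gives a dual formula for the error and treats arbitrary interfaces. Section 4 introduces faceted interfaces and an extremal problem for polynomials. The lower bound is constructed in Section 5. In Section 6 we match it and extend it to all methods. Examples follow in Section 7, and one approximation estimate is left to the Appendix.

## 2. Preliminaries and notations

Let $n\ge2$. We write $S$ for the unit sphere of $\mathbb R^n$, $\omega$ for its surface measure and $\kappa_n$ for the volume of the unit ball. The support function of a convex body $H$ is $h_H$. Constants $C,c>0$ may depend on the interface, but never on $N$.

### 2.1. The anisoperimetric ratio and the Minkowski problem

An *interface* is the boundary $\Gamma$ of a bounded Lipschitz domain $\Omega$. Let $\mu=\mu_\Gamma$ be the image of its area measure under the outer unit normal. An *anisotropy function* is a positive continuous function $\sigma$ on $S$. We put
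$$W_\sigma=\{x:\ x\cdot u\le\sigma(u)\ \text{for all }u\in S\},\qquad \Pi_\sigma(\Gamma)=\frac{(\int\sigma\,d\mu)^n}{n^n|W_\sigma|\,|\Omega|^{n-1}} .$$
The inward normal is used in [13], which amounts to a reflection of $\sigma$.

We use three classical facts [12, Theorems 7.2.1, 8.1.1, 8.2.2 and Section 8.5].

- A finite measure $\nu$ on $S$ with barycenter zero, not concentrated on a great subsphere, is the surface area measure of a unique convex body $K_\nu$ with centroid at the origin.
- On the set of such measures, $\nu\mapsto K_\nu$ is continuous from the weak topology to the Hausdorff metric.
- For every convex body $H$, Minkowski's inequality holds:
$$\int h_H\,d\nu\ge n|K_\nu|^{1-1/n}|H|^{1/n},\quad\text{with equality for }H=K_\nu. \tag{1}$$

By the divergence theorem, $\mu$ is such a measure. Throughout, $K=K_\mu$ and $h=h_K$. If $\Omega$ is convex, then $K$ is a translate of its closure. Since $\sigma\ge h_{W_\sigma}$, inequality (1) shows that $\Pi_*(\Gamma)=\inf_\sigma\Pi_\sigma(\Gamma)$ is attained at $\sigma=h$, and
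$$\frac{\Pi_\sigma(\Gamma)}{\Pi_*(\Gamma)}=\frac{(\int\sigma\,d\mu)^n}{n^n|W_\sigma|\,|K|^{n-1}}. \tag{2}$$

### 2.2. Spherical polynomials

Let $\mathcal P_N$ consist of the restrictions to $S$ of real polynomials of degree at most $N$. Bernstein's inequality bounds the $k$-th derivative of $p\in\mathcal P_N$ along a great circle by $N^k\|p\|_\infty$. Nikolskii's inequality reads $\|p\|_\infty\le CN^{(n-1)/t}\|p\|_{L^t}$ for $t=1,2$.

There are integral operators $Q_N:C(S)\to\mathcal P_N$ which commute with rotations and reproduce $\mathcal P_{\lfloor N/2\rfloor}$. Their kernels are bounded by $C_tN^{n-1}(1+N|u-v|)^{-t}$ for every $t>0$ [5, Section 2.6].

We also need Jackson's peak polynomials. Fix an integer $m\ge n+1$ and $\theta\in(0,1)$. Let $k=\lfloor\theta N/m\rfloor$, let $\alpha$ be the angle between $u$ and $v$, and put
$$\varphi_v(u)=\Big(\frac{\sin(k\alpha/2)}{k\sin(\alpha/2)}\Big)^{2m}.$$
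For large $N$ this is a polynomial of degree at most $\theta N$. It satisfies $0\le\varphi_v\le1$, $\varphi_v(u)\ge c$ for $|u-v|\le1/N$, and
$$1-CN^2|u-v|^2\le\varphi_v(u)\le C_\theta(1+N|u-v|)^{-2m}. \tag{3}$$
Unless stated otherwise, $\theta=1/2$.

## 3. The truncated spectrum of an interface

### 3.1. The dual problem

By the *spectrum of order $N$* we mean the functional $p\mapsto\int p\,d\mu$ on $\mathcal P_N$. For $n=2$ it is given by $c_k=\int e^{-ik\alpha}d\mu(\alpha)$, $|k|\le N$. Up to unimodular factors, this is the Fourier length spectrum of [13].

For $N\ge2$, let $\mathcal M_N$ be the set of nonnegative measures on $S$ which agree with $\mu$ on $\mathcal P_N$. It is convex and weakly compact. Its members share the first and second moments of $\mu$, so each is the measure of an interface $\partial K_\nu$. The functions of the family
$$\mathcal G=\{h_{K_\nu}:\nu\in\mathcal M_2\}$$
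are uniformly Lipschitz. If $\nu_N\in\mathcal M_N$, then $\nu_N\to\mu$ weakly, and hence $K_{\nu_N}\to K$.

We study two errors:
$$E_N(\Gamma)=\inf_{0<\sigma\in\mathcal P_N}\frac{\Pi_\sigma(\Gamma)}{\Pi_*(\Gamma)}-1,\qquad R_N(\Gamma)=\inf_\sigma\ \sup_{\Gamma':\,\mu_{\Gamma'}\in\mathcal M_N}\frac{\Pi_\sigma(\Gamma')}{\Pi_*(\Gamma')}-1 .$$
In $R_N$ the infimum runs over all anisotropy functions. Thus $R_N$ is the best accuracy that a method can guarantee when it is given only the spectrum of order $N$. The problem defining $E_N$ amounts to maximizing $|W_\sigma|^{1/n}$ under a linear constraint. This function of $\sigma$ is concave by the Brunn–Minkowski inequality.

We use the standard duality of moment problems (cf. [10]), a consequence of the Hahn–Banach theorem. A linear functional on $\mathcal P_N$ which is nonnegative on nonnegative polynomials is represented by a nonnegative measure. Moreover, for $f\in C(S)$,
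$$\inf\Big\{\int p\,d\mu:\ p\in\mathcal P_N,\ p\ge f\Big\}=\max_{\nu\in\mathcal M_N}\int f\,d\nu. \tag{4}$$

**Proposition 3.1.** *Put $D(\nu)=(|K_\nu|/|K|)^{n-1}-1$. For every interface and every $N\ge2$,*
$$E_N(\Gamma)=\max_{\nu\in\mathcal M_N}D(\nu).$$

*Proof.* For $0<\sigma\in\mathcal P_N$ and $\nu\in\mathcal M_N$ we have $\int\sigma\,d\mu=\int\sigma\,d\nu\ge\int h_{W_\sigma}d\nu$. Hence $E_N\ge D(\nu)$ by (1) and (2).

Conversely, let $\nu^*$ maximize $D$, with body $K^*$ and support function $h^*>0$. Given $\nu\in\mathcal M_N$, let $K_t$ and $h_t$ correspond to $(1-t)\nu^*+t\nu$. Since $|K_t|\le|K^*|$, (1) gives $\int h_t\,d\nu^*\ge n|K_t|$. On the other hand,
$$n|K_t|=(1-t)\int h_t\,d\nu^*+t\int h_t\,d\nu .$$
Therefore $\int h_t\,d\nu\le n|K^*|$ for $t>0$, and in the limit $\int h^*d\nu\le n|K^*|$. By (4) there are $p\in\mathcal P_N$, $p\ge h^*$, with $\int p\,d\mu$ arbitrarily close to $n|K^*|$. As $W_p\supset K^*$, (2) yields $E_N\le D(\nu^*)$. ∎

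In particular, by [8, Theorem 3.2], $E_N=0$ for a convex polytope with $f$ facets once $N\ge f-n+2$.

### 3.2. Arbitrary interfaces

**Theorem 3.2.** *Every interface in $\mathbb R^n$ satisfies $E_N(\Gamma)=o(1/N)$. For every sequence $\varepsilon_N\to0$ there is a strictly convex $C^1$ curve with $E_N(\Gamma)\ge\varepsilon_N/N$ for infinitely many $N$.*

*Proof.* Rescale $\Gamma$ so that $\mu$ is a probability measure, and let $\nu_N\in\mathcal M_N$. By Proposition 3.1 and (1) with $H=K$, it suffices to prove $\int h\,d\nu_N-\int h\,d\mu\le o(1/N)$.

Put $k(z,u)=\varphi_z(u)/\int\varphi_z\,d\omega$ and
$$b(z)=\int k(z,\cdot)\,d\mu=\int k(z,\cdot)\,d\nu_N .$$
Draw $z\in S$ with density $b$. Given $z$, draw independently $u,v$ from $k(z,\cdot)\mu/b(z)$ and $u'$ from $k(z,\cdot)\nu_N/b(z)$. Then $u,v$ have law $\mu$ and $u'$ has law $\nu_N$. By (3), the fourth moments of $N|u-v|$ and $N|u'-v|$ are bounded. Given $(z,v)$, the vectors $u$ and $u'$ have equal first and second moments, provided $N$ is large.

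Let $F(v)$ be the face of $K$ with normal $v$ and $x(v)$ its Steiner point. Let $\pi_v$ be the orthogonal projection onto the direction space of $F(v)$. Equality of first moments gives
$$\int h\,d\nu_N-\int h\,d\mu\le\mathbb E\,[h(u')-x(v)\cdot u'].$$
Take $x\in F(u')$ and its nearest point $\bar x\in F(v)$. Since $(x-\bar x)\cdot v\le0$,
$$h(u')-x(v)\cdot u'\le|x-\bar x|\,|u'-v|+\operatorname{diam}(K)\,|\pi_vu'| .$$
The map $F$ is upper semicontinuous and $v$ has a fixed law. So $|x-\bar x|$ tends to zero in probability, and the first term has expectation $o(1/N)$.

For the second term we use $\mathbb E|\pi_vu'|^2=\mathbb E|\pi_vu|^2$. Let $r(v)>0$ be the relative inradius of $F(v)$, with $r(v)=1$ if $F(v)$ is a point. There are $x,x'\in F(v)$ with $(x-x')\cdot u=2r(v)|\pi_vu|$. If $x''\in F(u)$ is nearest to $x'$, then
$$(x-x')\cdot u\le(x''-x')\cdot u\le(x''-x')\cdot(u-v).$$
Together with $\pi_vv=0$, this gives
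$$|\pi_vu|\le\min\{1,\operatorname{dist}_H(F(u),F(v))/r(v)\}\,|u-v|,$$
where $\operatorname{dist}_H$ is the Hausdorff distance. By Lusin's theorem, $F$ is uniformly continuous off a set of arbitrarily small $\mu$-measure. Both $u$ and $v$ have law $\mu$, so the minimum tends to zero in probability. The Cauchy–Schwarz inequality now gives $\mathbb E|\pi_vu|^2=o(N^{-2})$, which proves the first claim.

For the second claim we use Hurwitz's formula for a planar body with spectrum $(c_k)$:
$$4\pi|K|=c_0^2-2\sum_{k\ge2}\frac{|c_k|^2}{k^2-1}. \tag{5}$$
Take integers $M_1\ge2$, $M_{i+1}\ge8M_i$, and put $b_k=\sum_{i\ge1}2^{-i}(1-|k|/M_i)_+$. Let $\mu$ be $\omega$ plus the measure with $c_{2k}=b_k$ and $c_{2k+1}=0$. The latter is a convergent sum of Fejér kernels. So $\mu$ has an integrable density at least $1$, and $\partial K$ is strictly convex and $C^1$.

Let $M=M_i$ and $N=2M$. For $|k|\ge M$ replace $b_k$ by
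$$b_k'=\big(b_M-(|k|-M)(b_{M-1}-b_M)\big)_+\le b_k .$$
The new sequence is convex for $k\ge0$ and has finite support. It is therefore a nonnegative combination of Fejér sequences, and it defines in the same way a measure $\nu\in\mathcal M_N$.

We have $b_M\le2^{-i}$ and $b_{M-1}-b_M\ge2^{-i}/M$. Hence, for $2M\le k\le4M$, we get $b_k'=0$, while $b_k\ge2^{-i-2}$. By (5), $D(\nu)\ge c\,4^{-i}/N$ with an absolute constant $c$. It remains to choose each $M_i$ so large that $\varepsilon_{2M_i}\le c\,4^{-i}$. ∎

## 4. Interfaces with facets

### 4.1. Assumptions and the asymptotic constant

In Sections 4–6 we assume the following.

**(A)** $\mu=\sum_{j=1}^Ja_j\delta_{u_j}+\rho\,\omega$, where $J\ge1$, $a_j>0$ and the $u_j$ are distinct. The density $\rho$ is bounded below by a positive constant and has a finite limit at each $u_j$. If $n=2$, finite one-sided limits $\rho_j^+,\rho_j^-$ suffice.

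On a convex interface, $\rho$ is the reciprocal Gauss curvature of the rounded part. Upper bounds require one more assumption.

**(B)** If $n=2$, then $\rho\in L^{4/3}$. If $n\ge3$, then $\rho$ is bounded. If $n\ge4$, then in addition $h$ is $C^{n+1}$ off the rays through the $u_j$, with $|\nabla^{n+1}h(u)|\le C(\min_j|u-u_j|)^{-n}$ on $S$.

Let $F_j$ be the facet of $K$ with normal $u_j$. It has area $a_j$. Let $x_j$ be its centroid and let
$$T_j=\int_{F_j}(x-x_j)(x-x_j)^T\,dx$$
be its inertia tensor. Powers of $T_j$ are taken on $u_j^\perp$ and extended by zero on $\mathbb Ru_j$.

Let $\bar\rho_j$ be the limit of $\rho$ at $u_j$. If $n=2$ and $\rho_j^+\ne\rho_j^-$, put instead
$$\bar\rho_j=\frac{\rho_j^+-\rho_j^-}{2\pi\tau(1+\tau^2)},\qquad\tau=\frac1{2\pi}\ln\frac{\rho_j^+}{\rho_j^-}. \tag{6}$$
We define
$$w=N^{-(n+1)/2},\qquad s_j^2=2^n(n+1)!\,\kappa_n\,\bar\rho_j,\qquad C_\Gamma=\frac1{|K|}\sum_{j=1}^Js_j\operatorname{tr}T_j^{1/2}. \tag{7}$$
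From now on, $m=n+J+1$ in (3).

### 4.2. An extremal problem for polynomials

We introduce model weights $\psi_j$. If $\rho$ has a limit at $u_j$, let $\psi_j\equiv\bar\rho_j$. In the case (6), orient the circle so that $\tau>0$. Measure the angle $\alpha\in(0,2\pi)$ from $u_j$ and put $\psi_j=\rho_j^+e^{-\tau\alpha}$. In both cases $\psi_j$ lies between positive constants, and $\rho/\psi_j\to1$ at $u_j$.

The next lemma is of Christoffel function type. The constant (6) can also be read off from the known formula for Fisher–Hartwig determinants [4], but we give a direct derivation. Here $\nabla$ and $\Delta$ are the spherical gradient and Laplacian.

**Lemma 4.1.** *For each $j$ there are numbers $\Lambda_M\sim(2M)^{n+1}/s_j^2$ with the following properties.*

(i) *For each unit vector $\xi\perp u_j$ there is $q\in\mathcal P_M$ with $q(u_j)=0$, $\nabla q(u_j)=\xi$ and $\int q^2\psi_j\,d\omega=1/\Lambda_M$.*

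(ii) *For $\theta>0$ and every nonnegative $f\in\mathcal P_{2M}$,*
$$\Delta f(u_j)\le2(1+\theta)\Lambda_M\int f\psi_j\,d\omega+C_\theta M^2f(u_j).$$

*Proof.* Give $\mathcal P_M$ the norm of $L^2(\psi_j\omega)$. We claim that, for a suitable $t=O(M)$, the functional
$$\ell(q)=\partial_\xi q(u_j)+t\,q(u_j)$$
is orthogonal to evaluation at $u_j$. We let $\Lambda_M$ be its squared norm.

For a constant weight take $t=0$. Orthogonality follows by reflection in $\xi^\perp$. The space $\mathcal H_k$ of spherical harmonics of degree $k$ has dimension asymptotic to $2k^{n-2}/(n-2)!$. By rotation invariance,
$$\Lambda_M=\sum_{k\le M}\frac{k(k+n-2)\dim\mathcal H_k}{(n-1)\,n\kappa_n\,\bar\rho_j}\sim\frac{2M^{n+1}}{(n+1)!\,\kappa_n\bar\rho_j}=\frac{(2M)^{n+1}}{s_j^2}.$$

In the case (6) we complexify $\mathcal P_M$ and take $\xi$ in the positive direction. By periodicity,
$$\|q\|^2=(\rho_j^+-\rho_j^-)\int_0^\infty|q(\alpha)e^{-\tau\alpha/2}|^2d\alpha .$$
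The functions $qe^{-\tau\alpha/2}$ form the span of $e^{-\lambda_k\alpha}$, where $\lambda_k=\tau/2-ik$ and $|k|\le M$. In $L^2(0,\infty)$ this span has the Takenaka–Malmquist orthonormal basis $q_ke^{-\tau\alpha/2}$, with Laplace transforms
$$\frac{\sqrt\tau}{z+\lambda_k}\prod_{l=-M}^{k-1}\frac{z-\bar\lambda_l}{z+\lambda_l}=\sqrt\tau\Big(\frac1z-\frac{\lambda_k+(k+M)\tau}{z^2}+\dots\Big).$$
Thus $q_k(0)=\sqrt\tau$ and $q_k'(0)+\tau Mq_k(0)=\sqrt\tau\,(i-\tau)k$. Since $\sum_{|k|\le M}k=0$, the claim holds with $t=\tau M$, and
$$\Lambda_M=\frac{\tau(1+\tau^2)}{\rho_j^+-\rho_j^-}\sum_{|k|\le M}k^2\sim\frac{(2M)^3}{24\pi\bar\rho_j}=\frac{(2M)^3}{s_j^2}.$$

For (i), divide the Riesz representative of $\ell$ by $\Lambda_M$. If $n\ge3$, its derivatives in directions orthogonal to $\xi$ vanish by symmetry.

For (ii), first let $f=q^2$ with $q\in\mathcal P_M$. The claim gives
$$|\nabla q(u_j)|\le\Lambda_M^{1/2}\|q\|+CM|q(u_j)|.$$
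The Bernstein and Nikolskii inequalities give $|\Delta q(u_j)|\le CM\Lambda_M^{1/2}\|q\|$. Now (ii) follows from $\Delta f=2|\nabla q|^2+2q\Delta q$ and Young's inequality. It extends to sums of squares by linearity.

If $n=2$, every nonnegative $f\in\mathcal P_{2M}$ is such a sum by the Fejér–Riesz theorem. If $n\ge3$, average $f$ over the rotations fixing $u_j$, which changes neither side of (ii). By Lukács' theorem [15, Theorem 1.21.1], the average equals $A(\zeta)^2+(1-\zeta^2)B(\zeta)^2$, where $\zeta=u\cdot u_j$, $\deg A\le M$ and $\deg B\le M-1$. This is a sum of squares from $\mathcal P_M$, because on $S$ the function $1-\zeta^2$ is a sum of squares of linear forms. ∎

## 5. Construction of interfaces with the same spectrum

Let $G_j$ be compact subsets of the relative interiors of the $F_j$, and let $y_j:G_j\to u_j^\perp$ be bounded Borel maps. We say that measures $\nu_N\in\mathcal M_N$ *realize the tilts* $y_j$ if, uniformly in $g\in\mathcal G$,
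$$\int g\,d\nu_N=\int g\,d\mu+\sum_j\int_{G_j}\big[g(u_j+wy_j(x))-g(u_j)\big]dx+o(w). \tag{8}$$

**Lemma 5.1.** *Suppose that $\int_{G_j}y_j\,dx=0$ and that all eigenvalues of $\int_{G_j}y_jy_j^T\,dx$ are smaller than $s_j^2$. Then the tilts $y_j$ can be realized.*

*Proof.* Let $t_j$ be the largest eigenvalue. Fix $\theta,\beta\in(0,1)$ with $t_j(1+\theta)^{n+2}<\beta s_j^2$ for all $j$, and use this $\theta$ in (3). Let $\varepsilon>0$ be so small that $|G_j|+2\varepsilon\le a_j$.

Fix $j$. Take the image of the area measure of $G_j$ under $y_j$. Add symmetric pairs of atoms of total mass at most $\varepsilon$ along the eigenvectors, so that the second moment matrix becomes $t_j$ times the identity of $u_j^\perp$. Call the resulting measure $\chi$ and its mass $a'$. It has mean zero and bounded support. Let $\chi_N$ be its image under $y\mapsto\exp_{u_j}(wy)\in S$.

Let $0\le p\in\mathcal P_N$ and $f=p\varphi_{u_j}\in\mathcal P_{2M}$, where $M=\lceil(1+\theta)N/2\rceil$. Taylor's formula along great circles and Bernstein's inequality give
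$$\int f\,d\chi_N\le a'p(u_j)+\tfrac12t_jw^2\Delta f(u_j)+C_\varepsilon w^3N^3\|f\|_\infty .$$
By Nikolskii's inequality, the last term is at most $C_\varepsilon wN\int f\psi_j\,d\omega$, and $wN\to0$. Also $w^2\Lambda_M\to(1+\theta)^{n+1}/s_j^2$, and $\varphi_{u_j}\to1$ uniformly on the support of $\chi_N$. Lemma 4.1(ii) therefore gives, for large $N$ and all such $p$,
$$\int p\,d\chi_N\le(a'+\varepsilon)\,p(u_j)+\beta\int p\,\varphi_{u_j}\psi_j\,d\omega .$$
The difference of the two sides is represented by a measure $\eta_N\ge0$. In other words,
$$\zeta_j=\chi_N+\eta_N-(a'+\varepsilon)\delta_{u_j}-\beta\varphi_{u_j}\psi_j\,\omega$$
annihilates $\mathcal P_N$.

Put $\nu_N=\mu+\sum_j\zeta_j$. We have $a'+\varepsilon\le a_j$. We also have $\beta\sum_j\varphi_{u_j}\psi_j\le\rho$ for large $N$. Indeed, $\rho/\psi_j\to1$ at $u_j$, the density $\rho$ is bounded below, and $\varphi_{u_j}\to0$ uniformly away from $u_j$. So $\nu_N\ge0$, that is, $\nu_N\in\mathcal M_N$.

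To verify (8), test $\zeta_j$ with the polynomials $1$ and $|u-u_j|^2$. By (3), for large $N$,
$$\eta_N(S)\le2\varepsilon,\qquad\int|u-u_j|^2d\eta_N\le Cw^2,$$
with $C$ independent of $\varepsilon$. Hence $\int|u-u_j|\,d\eta_N\le C\sqrt\varepsilon\,w$. By the Cauchy–Schwarz inequality, the same bound holds for the part of $\chi_N$ coming from the added atoms. Finally,
$$\int|u-u_j|\varphi_{u_j}d\omega=O(N^{-n})=o(w),\qquad\exp_{u_j}(wy)=u_j+wy+O(w^2).$$
Since $\int g\,d\zeta_j=\int(g-g(u_j))\,d\zeta_j$, we obtain (8) with error $C\sqrt\varepsilon\,w+o(w)$. Letting $\varepsilon$ tend to zero sufficiently slowly with $N$ completes the proof. ∎

The bodies $K_{\nu_N}$ are not explicit. We estimate their volume by flattening their bent facets again.

**Lemma 5.2.** *If $\nu_N$ realize the tilts $y_j$, then*
$$\liminf_{N\to\infty}\frac{D(\nu_N)}w\ge\frac Y{|K|},\qquad\text{where }\ Y=\sum_j\int_{G_j}x\cdot y_j(x)\,dx .$$

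*Proof.* Write $K_N=K_{\nu_N}$ and $h_N=h_{K_N}$. For $x\in G_j$, let $z_N(x)$ be the last point of $K_N$ on the line $x+\mathbb Ru_j$, oriented by $u_j$. For small $t>0$ the compact set $G_j-tu_j$ lies in the interior of $K$, and $K_N\to K$. So $z_N$ is defined for large $N$, and $z_N(x)\to x$ uniformly.

With a large constant $A$, put
$$t_N(x)=\min\{h_N(u_j)-z_N(x)\cdot u_j,\ Aw\}\ge0 .$$
Then
$$h_N(u_j+wy_j(x))-h_N(u_j)\ge w\,z_N(x)\cdot y_j(x)-t_N(x). \tag{9}$$
If the minimum is its first entry, (9) holds because $z_N(x)\in K_N$. Otherwise it holds for large $A$, because the $y_j$ and the bodies $K_N$ are uniformly bounded.

Let $H_N$ be the closed convex hull of $K_N$ and all the points $z_N(x)+t_N(x)u_j$. For large $N$, the added segments belonging to different $j$ are disjoint. Hence
$$|H_N|\ge|K_N|+V_N,\qquad V_N=\sum_j\int_{G_j}t_N\,dx=O(w).$$

We have $0\le h_{H_N}-h_N\le Aw$ on $S$. Moreover, at each fixed $u\in S$ this difference vanishes for large $N$. Indeed, the points added over $G_j$ do not raise the support function at $u_j$, by the definition of $t_N$. At $u\ne u_j$ they eventually do not raise it either, because $\max_{x\in G_j}x\cdot u<h(u)$. By dominated convergence, $\int(h_{H_N}-h_N)\,d\mu=o(w)$.

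Now (8), (9) and (1) give
$$\begin{aligned}n|K_N|=\int h_N\,d\nu_N&\ge\int h_{H_N}d\mu+wY-V_N-o(w)\\&\ge n|K|^{1-1/n}(|K_N|+V_N)^{1/n}+wY-V_N-o(w)\\&=n|K|^{1-1/n}|K_N|^{1/n}+wY-o(w).\end{aligned}$$
The last step uses $|K_N|\to|K|$ and $V_N=O(w)$. The lemma follows, since
$$n|K_N|-n|K|^{1-1/n}|K_N|^{1/n}=(|K|+o(1))D(\nu_N).\qquad∎$$

**Theorem 5.3.** *Under assumption (A), $\liminf_{N\to\infty}N^{(n+1)/2}E_N(\Gamma)\ge C_\Gamma$.*

*Proof.* For $0<\lambda<1$ take
$$G_j=x_j+\lambda(F_j-x_j),\qquad y_j(x)=s_jT_j^{-1/2}(x-x_j). \tag{10}$$
These tilts have mean zero, and their second moment matrix is $\lambda^{n+1}s_j^2$ times the identity of $u_j^\perp$. Moreover, $Y=\lambda^{n+1}|K|C_\Gamma$. Apply Lemmas 5.1 and 5.2 and Proposition 3.1, and let $\lambda\to1$. ∎

## 6. Convergence analysis

### 6.1. Localization of measures with a given spectrum

For a small $\delta>0$, put $U_j=\{u\in S:|u-u_j|\le\delta/N\}$ and $U=\bigcup_jU_j$. For $f\in C(S)$ we use Peetre's maximal function
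$$f^\#(u)=\max_{v\in S}\,(1+N|u-v|)^{-n-1}|f(v)| .$$

**Lemma 6.1.** *For small $\delta$ and large $N$, the following hold uniformly in $\nu\in\mathcal M_N$, in unit vectors $\xi\perp u_j$ and in $f\in C(S)$:*
$$\int_{U_j}|u-u_j|^2d\nu\le Cw^2,\qquad\int_{U_j}(u\cdot\xi)^2d\nu\le(s_j^2+C\delta+o(1))\,w^2, \tag{11}$$
$$\int_{S\setminus U}|f|\,d\nu\le C_\delta\int f^\#\rho\,d\omega. \tag{12}$$
*The constant $C$ in (11) does not depend on $\delta$.*

*Proof.* Take $\theta=\delta$ in (3), $M=\lfloor(1-\delta)N/2\rfloor$, and $q$ from Lemma 4.1(i). Nikolskii's inequality gives $\|q\|_\infty\le C/N$. Bernstein's inequality then gives $|q(u)-u\cdot\xi|\le CN|u-u_j|^2$. Hence
$$(u\cdot\xi)^2\le q^2\varphi_{u_j}+C\delta|u-u_j|^2\quad\text{on }U_j. \tag{13}$$
We have $q(u_j)=0$, and $\rho/\psi_j\to1$ at $u_j$. Outside any fixed neighborhood of $u_j$ we have $q^2\varphi_{u_j}=o(w^2)$. Therefore
$$\int q^2\varphi_{u_j}d\nu=\int q^2\varphi_{u_j}d\mu\le\frac{1+o(1)}{\Lambda_M}\le(s_j^2+C\delta+o(1))w^2 .$$
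Integrate (13) and sum over an orthonormal basis $(\xi_i)$ of $u_j^\perp$. Since $\sum_i(u\cdot\xi_i)^2\ge|u-u_j|^2/2$ on $U_j$, we get the first bound in (11) for small $\delta$. The second then follows from (13).

For (12), return to $\theta=1/2$ and let $B_v=\{u\in S:|u-v|\le1/N\}$. Consider the nonnegative polynomial
$$p_v(u)=\varphi_v(u)\prod_j\frac{|u-u_j|^2}{(|v-u_j|+1/N)^2}\in\mathcal P_N .$$
It vanishes at the atoms of $\mu$ and is at least $c_\delta>0$ on $B_v\setminus U$. It is at most $C(1+N|u-v|)^{-2n-2}$ everywhere. Thus
$$\nu(B_v\setminus U)\le C_\delta\int(1+N|u-v|)^{-2n-2}\rho(u)\,d\omega(u).$$
For every $u$ we have $\max_{B_v}|f|\le C(1+N|u-v|)^{n+1}f^\#(u)$. Consequently
$$\int_{B_v\setminus U}|f|\,d\nu\le C_\delta\int(1+N|u-v|)^{-n-1}f^\#(u)\rho(u)\,d\omega(u).$$
Integration against $N^{n-1}d\omega(v)$ gives (12). ∎

For $g\in\mathcal G$ put $\mathcal E_N(g)=\int(g-Q_Ng)^\#\rho\,d\omega$. The next lemma, proved in the Appendix, is the only place where (B) enters.

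**Lemma 6.2.** *Under (A) and (B), $\mathcal E_N(h)=o(w)$. If $\rho$ is bounded, then $\mathcal E_N(g)\le CN^{-2}$ for all $g\in\mathcal G$.*

**Lemma 6.3.** *Let $g=h_H\in\mathcal G$, and let $z_j\in H$ satisfy $z_j\cdot u_j=g(u_j)$. For large $N$ and all $\nu\in\mathcal M_N$,*
$$\Big|\int_{S\setminus U}g\,d\nu+\sum_j\int_{U_j}z_j\cdot u\,d\nu-\int g\,d\mu\Big|\le C_\delta\big(\mathcal E_N(g)+N^{-n}\big).$$

*Proof.* The kernel bound gives $\|g-Q_Ng\|_\infty\le C/N$. The $Q_N$ are uniformly bounded and commute with rotations, so $|\nabla Q_Ng|\le C$.

Let $A_j=O(1/N)$ and $b_j=O(1)$ be the value and the spherical gradient of $z_j\cdot u-Q_Ng(u)$ at $u_j$. Put
$$p=Q_Ng+\sum_j(A_j+b_j\cdot u)\,\varphi_{u_j}\in\mathcal P_N .$$
Since $b_j\perp u_j$, the $j$-th correction is bounded by $CN^{-1}(1+N|u-u_j|)^{-n-1}$, and so is its maximal function. As $\rho$ is integrable and bounded near $u_j$,
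$$\int(g-p)^\#\rho\,d\omega\le\mathcal E_N(g)+CN^{-n}. \tag{14}$$
By Bernstein's inequality, $Q_Ng$ and the corrections have second derivatives $O(N)$ along great circles. Hence
$$|p(u)-z_j\cdot u|\le CN|u-u_j|^2+CN^{-n}\quad\text{on }U_j, \tag{15}$$
where the last term accounts for the other corrections.

Because $\int p\,d\nu=\int p\,d\mu$, the expression to be estimated equals
$$\int_{S\setminus U}(g-p)\,d\nu+\sum_j\int_{U_j}(z_j\cdot u-p)\,d\nu-\int(g-p)\,d\mu .$$
Use (12) and (14) for the first term. Use (15), (11) and $Nw^2=N^{-n}$ for the second. For the third, use (15) at the atoms and (14) for the density. ∎

### 6.2. The exact asymptotic error

**Theorem 6.4.** *Under assumptions (A) and (B),*
$$\lim_{N\to\infty}N^{(n+1)/2}E_N(\Gamma)=C_\Gamma=\frac{\sqrt{2^n(n+1)!\,\kappa_n}}{|K|}\sum_{j=1}^J\sqrt{\bar\rho_j}\ \operatorname{tr}T_j^{1/2}.$$

*Proof.* By Theorem 5.3, only the upper bound remains. We trim $K$ by a shallow paraboloid at each facet:
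$$H=\big\{x\in K:\ (x-x_j)\cdot u_j+\tfrac12ws_j\,(x-x_j)^TT_j^{-1/2}(x-x_j)\le0\ \text{ for all }j\big\}.$$
Consider the line parallel to $u_j$ through a point $x$ of the hyperplane of $F_j$. The $j$-th constraint removes from $K$ a length at most $\frac12ws_j(x-x_j)^TT_j^{-1/2}(x-x_j)$ on this line. If $x\notin F_j$, it removes nothing for large $N$. By dominated convergence,
$$|H|\ge|K|-\tfrac12w\sum_js_j\operatorname{tr}T_j^{1/2}-o(w)=|K|\big(1-\tfrac12C_\Gamma w\big)-o(w).$$

We have $h_H\le h$ everywhere. For $u\in U_j$ write $u=tu_j+y$ with $y\perp u_j$, so that $t=1-o(1)$. Maximizing $x\cdot u$ under the $j$-th constraint alone gives
$$h_H(u)\le x_j\cdot u+\frac{y^TT_j^{1/2}y}{2tws_j}.$$
Apply (11) along the eigenvectors of $T_j$. Then apply Lemma 6.3 with $g=h$ and $z_j=x_j$, together with Lemma 6.2. Uniformly in $\nu\in\mathcal M_N$, we obtain
$$\int h_H\,d\nu\le n|K|+\tfrac12|K|C_\Gamma w+(C\delta+o(1))w .$$
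By (1),
$$1+D(\nu)\le\Big(\frac{\int h_H\,d\nu}{n|K|}\Big)^n\frac{|K|}{|H|}\le1+(C_\Gamma+C\delta+o(1))\,w .$$
Since $\delta$ is arbitrarily small, Proposition 3.1 completes the proof. ∎

### 6.3. A lower bound for all methods

Define
$$\beta_n=\frac{\int_{1/2}^1\big(t(2t-1)\big)^{1/(n-1)}dt}{\int_0^1t^{2/(n-1)}dt}.$$
The substitution $t'=2t-1$ shows that $\beta_n>1/2$. In the plane, $\beta_2=5/8$.

**Theorem 6.5.** *Under assumptions (A) and (B),*
$$\liminf_{N\to\infty}N^{(n+1)/2}R_N(\Gamma)\ge\big(\beta_n-\tfrac12\big)C_\Gamma>0 .$$
*If moreover $n\in\{2,3\}$ and $\rho$ is bounded, then $R_N(\Gamma)=O(N^{-(n+1)/2})$, and this order is attained by anisotropy functions from $\mathcal P_N$.*

*Proof.* Let $\nu_N$ realize the tilts (10), and put $\bar\nu_N=(\mu+\nu_N)/2\in\mathcal M_N$. Write $x\in G_j$ as $x_j+t^{1/(n-1)}\xi$, where $t\in[0,1]$ and $\xi$ lies on the relative boundary of $G_j-x_j$. Under normalized area, $t$ is uniformly distributed and independent of $\xi$. Put
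$$\bar y_j(x)=\big((2t-1)_+/t\big)^{1/(n-1)}y_j(x).$$
The distribution of $\bar y_j$ is the average of $\delta_0$ and the distribution of $y_j$. Hence $\bar\nu_N$ realize the tilts $\bar y_j$. Also $\int x\cdot\bar y_j\,dx=\beta_n\int x\cdot y_j\,dx$. By Lemma 5.2,
$$D(\bar\nu_N)\ge(\beta_n\lambda^{n+1}C_\Gamma-o(1))\,w .$$

Suppose that $\sigma$ has relative error at most $R$ on both $\Gamma$ and $\partial K_{\nu_N}$. Normalize it by $n^n|W_\sigma||K|^{n-1}=1$. By (2) and Proposition 3.1,
$$\int\sigma\,d\mu\le(1+R)^{1/n},\qquad\int\sigma\,d\nu_N\le(1+R)^{1/n}(1+E_N)^{1/n}.$$
By (1), the average of these two integrals is at least $(1+D(\bar\nu_N))^{1/n}$. Using Theorem 6.4, we get
$$1+R\ge(1+D(\bar\nu_N))\Big(\frac{1+(1+E_N)^{1/n}}2\Big)^{-n}\ge1+\big(\beta_n\lambda^{n+1}-\tfrac12\big)C_\Gamma w-o(w).$$
Letting $\lambda\to1$ proves the lower bound.

Now let $\rho$ be bounded and $\nu\in\mathcal M_N$. Apply Lemmas 6.3 and 6.2 to $g=h_{K_\nu}$, with $\delta$ fixed. Since $z_j\cdot u\le g(u)$, we get $\int g\,d\mu\le n|K_\nu|+CN^{-2}$. By (1), $D(\nu)\ge-CN^{-2}$.

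Choose $0<\sigma\in\mathcal P_N$ with relative error at most $E_N+w$ on $\Gamma$. By (2), its relative error on an interface with measure $\nu$ is at most
$$\frac{1+E_N+w}{1+D(\nu)}-1\le C(w+N^{-2}).$$
For $n\le3$ this is $O(w)$. ∎

## 7. Examples

**Example 7.1 (plane curves).** For $n=2$ we have $s_j^2=24\pi\bar\rho_j$ and $T_j=a_j^3/12$. Theorem 6.4 becomes
$$E_N(\Gamma)\sim\frac{N^{-3/2}}{|K|}\sum_j\sqrt{2\pi\bar\rho_j\,a_j^3}.$$
Let $\Gamma$ be a $C^1$ Jordan curve, convex or not, made of finitely many segments (at least one) and closed $C^3$ arcs. Suppose that the curvature $\kappa$ of the arcs has only simple zeros, and that the normal at each zero differs from the normals of the segments.

Then $\rho(u)$ is the sum of $1/|\kappa|$ over the points of the arcs with normal $u$. It is bounded below because the normal map is onto, and it has finite one-sided limits at the $u_j$. Its singularities have order $|\alpha|^{-1/2}$, so $\rho\in L^{4/3}$. Thus (A) and (B) hold.

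**Example 7.2 (the capsule).** For two segments of length $l$ joined by half-circles of radius $r$,
$$E_N(\Gamma)\sim\frac{2\sqrt{2\pi rl^3}}{2rl+\pi r^2}\,N^{-3/2}.$$
For the values $l=4$, $r=1$ of [13], the constant is $16\sqrt{2\pi}/(8+\pi)\approx3.60$. By Theorem 6.5, no method using the same data can guarantee less than asymptotically one eighth of this error.

For comparison, let $\sigma\in\mathcal P_N$ satisfy $\sigma+\sigma''\ge0$. Then [13]
$$|W_\sigma|=\pi\sigma_0^2-2\pi\sum_{k=2}^N(k^2-1)|\sigma_k|^2,\qquad\int\sigma\,d\mu=c_0\sigma_0+2\Re\sum_{k=2}^N\bar c_k\sigma_k .$$
The capsule has $|c_{2k}|=2l$ for $k\ge1$. Aczél's reverse Cauchy–Schwarz inequality and (5) give
$$\frac{\Pi_\sigma(\Gamma)}{\Pi_*(\Gamma)}-1\ge\frac1{2\pi|K|}\sum_{k>N}\frac{|c_k|^2}{k^2-1}\ge\frac{l^2}{\pi|K|(N+1)}.$$
So the order $1/N$ measured in [13] is caused by the convexity constraint, and the data allow more.

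**Example 7.3 (higher dimensions).** For $n=3$ we have $s_j=16\sqrt{\pi\bar\rho_j}$. A circular facet of area $a_j$ contributes $16\,a_j\sqrt{\bar\rho_j}\,N^{-2}/|K|$ to the error.

In every dimension, $\mu=\omega+a(\delta_v+\delta_{-v})$ satisfies (A) and (B). Indeed, $K$ is a body of revolution. Where its normal makes the angle $\alpha$ with $v$, its radius is $r=(a/\kappa_{n-1}+\sin^{n-1}\alpha)^{1/(n-1)}$. Hence $h''+h=(\sin\alpha/r)^{n-2}$. So $h$ is a smooth function of $\alpha\in[0,\pi]$, which implies the derivative bound in (B).

## 8. Conclusions

Without the convexity constraint, the finite mode inverse Wulff problem computes the largest volume of a convex body compatible with the truncated spectrum. Its error is $o(1/N)$ for every interface. Under (A) and (B) it is asymptotic to $C_\Gamma N^{-(n+1)/2}$, and no method based on the same spectrum can guarantee a better order. In dimensions two and three, with a bounded density, this is also the exact order of the best guarantee $R_N$.

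We have not determined the sharp constant for $R_N$, nor its exact order for $n\ge4$. We also do not know whether the smoothness condition in (B) for $n\ge4$ can be removed.

## Appendix

Here we prove Lemma 6.2. For $g\in\mathcal G$, let $e_g(x,r)$ be the error of best uniform approximation of $g$ on the Euclidean ball $B(x,r)\subset\mathbb R^n$ by polynomials of degree at most $n$. Put $I_g(r)=\int e_g(u,r)\rho(u)\,d\omega(u)$. Note that $e_g(x,r)\le Cr$.

*Step 1: reduction to local approximation.* Fix $u\in S$. Let $P_l$ be a best approximant on $B_l=B(u,2^l/N)$, $l\ge0$, with error $e_l$. Given $v\in S$, let $i\ge0$ be minimal with $v\in B_i$.

For $l\ge i$ we have $|P_l-P_i|\le2e_l$ on $B_i$. Hence $|g-P_i|\le C2^{n(l-i)}e_l$ on $B_l$. For large $N$, the operator $Q_N$ reproduces $P_i$. For $l>i$, its kernel at $v$ has $L^1$ norm at most $C2^{-(2n+1)(l-i)}$ outside $B_{l-1}$. Therefore
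$$|g-Q_Ng|(v)\le C\sum_{l\ge i}2^{-(n+1)(l-i)}e_l .$$
Since $1+N|u-v|\ge2^{i-1}$, it follows that
$$\mathcal E_N(g)\le C\sum_{l\ge0}2^{-(n+1)l}I_g(2^l/N).$$
By dominated convergence, it now suffices to prove two estimates for small $r$:

- $I_g(r)\le Cr^2$ if $\rho$ is bounded;
- $I_h(r)=o(r^{(n+1)/2})$ under (A) and (B).

*Step 2: bounded density.* Subtract from $g$ a supporting affine function at $x$. The difference is convex and nonnegative. On $B(x,r)$ it is therefore at most $2^n$ times its mean over $B(x,2r)$. By Green's formula,
$$e_g(x,r)\le2^n\Big(\frac1{|B(x,2r)|}\int_{B(x,2r)}g-g(x)\Big)=Cr^2(k_r*\Delta g)(x). \tag{16}$$
Here $\Delta g\ge0$ is the Euclidean distributional Laplacian, and $k_r$ is a probability density supported in $B(0,2r)$. The Lipschitz bound gives $\Delta g(B(x,t))\le Ct^{n-1}$. By homogeneity, $e_g(u,r)\le e_g(tu,2r)$ for $1\le t\le2$. Hence
$$I_g(r)\le C\int_{1\le|x|\le2}e_g(x,2r)\,dx\le Cr^2. \tag{17}$$

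*Step 3: $n=2$.* On the circle $h''+h=\mu$, so $e_h(u,r)\le Cr\,\mu(S\cap B(u,2r))$. We must show that
$$\int\mu(S\cap B(u,2r))\,\rho(u)\,d\omega(u)=o(r^{1/2}).$$
The atoms contribute $O(r)$, since $\rho$ is bounded near them. By Young's convolution inequality, the density contributes at most $Cr^{1/2}\|\rho\|_{4/3}^2$. Split $\rho$ into a bounded part and a part of arbitrarily small $L^{4/3}$ norm. All terms containing the bounded part are $O(r)$, so the contribution is $o(r^{1/2})$.

*Step 4: $n=3$.* Let $v\in S$ differ from all $u_j$. Near $y=0$, the convex function $y\mapsto h(v+y)$ on the plane $v^\perp$ solves, in the Alexandrov sense,
$$\det\nabla^2h=(1+|y|^2)^{-2}\rho\Big(\frac{v+y}{|v+y|}\Big).$$
The right-hand side lies between positive constants. In two variables such solutions are strictly convex, by a theorem of Alexandrov [7, Theorem 2.19]. Strictly convex solutions belong to $W^{2,1}_{\rm loc}$, by the theorem of De Philippis and Figalli [6].

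Thus $\Delta h$ is absolutely continuous off the rays through the $u_j$. It gives no mass to these rays, because $\Delta h(B(x,t))\le Ct^2$. So $\Delta h\in L^1_{\rm loc}(\mathbb R^3)$. By (16), the functions $r^{-2}e_h(\cdot,2r)$ are uniformly integrable on $1\le|x|\le2$. They tend to zero almost everywhere, since a convex function is almost everywhere twice differentiable. The first inequality in (17) gives $I_h(r)=o(r^2)$.

*Step 5: $n\ge4$.* Put $d(u)=\min_j|u-u_j|$. Taylor's formula and (B) give $e_h(u,r)\le Cr\min\{1,(r/d(u))^n\}$. Hence $I_h(r)=O(r^n)=o(r^{(n+1)/2})$. ∎
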